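# Simulated Annealing with Interleaved Synchronous and Asynchronous Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gelfand and Mitter (Ref. 1) suggested that their results on imprecise energy measurements extend to synchronous annealing on a lattice, provided that enough asynchronous updates are inserted. This suggestion is examined for Gibbs updates, nearest-neighbor energies with a unique minimum, and logarithmic cooling above the critical constant. With raster or uniformly random scans, a pattern of updates is shown to give convergence in probability for all such problems if and only if it switches between the two modes at most $k^{o(1)}$ times in its first $k$ steps. Necessity already holds on a $2\times2$ lattice. For ferromagnetic energies, the scan order is decisive. With random scans, every pattern converges. With raster scans, every periodic pattern which uses both modes admits a one-row binary problem on which the algorithm converges to the negative of the optimal image.

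**Key Words.** Simulated annealing, parallel algorithms, Gibbs sampler, Markov chains.

## 1. Introduction

The annealing algorithm minimizes an energy function by making random local changes at a slowly decreasing temperature $T_k$. Hajek (Ref. 2) determined the schedules for which it converges in probability to the minimum energy states. Gelfand and Mitter (Ref. 1) showed that this convergence is unaffected by Gaussian or deterministic errors of size $o(T_k)$ in the energy differences. Other noise distributions and rates of convergence were treated in Refs. 3 and 4.

In their concluding section, Gelfand and Mitter proposed an extension to lattice problems such as image reconstruction (Ref. 5). When all sites are updated at once, each acts on an energy difference which the moves of its neighbors render incorrect. They suggested that sufficiently many asynchronous updates, inserted among the synchronous ones, would restore the convergence of the asynchronous algorithm. Here the errors are no longer small, and one hopes that exact steps will repair them.

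The closest earlier work concerns the partially parallel algorithm of Trouvé (Ref. 6), in which a random subset of sites is updated at each step. Ferrari, Frigessi, and Schonmann (Ref. 7) gave simple examples where it fails. They also proved that it works for generic one-dimensional binary models and for two-dimensional ferromagnets with constant interactions. Simultaneous moves cause similar failures in potential games (Ref. 8), and convergence can be enforced by penalizing changes of state (Ref. 9). These results do not cover the proposal of Ref. 1. With nearest-neighbor interactions and a unique minimum, the purely synchronous and purely asynchronous algorithms both converge, so any failure must come from combining them.

We determine how far the proposed extension holds. We assume Gibbs updates, a nearest-neighbor energy with a unique minimum, and $T_k=c/\log(k+1)$ with $c$ above Hajek's constant. For raster or random scans, a pattern works for all such problems exactly when its number of switches between modes grows more slowly than every power of $k$ (Theorem 3.1). In particular, no proportion of asynchronous steps is sufficient, not even a proportion tending to one. For ferromagnetic energies, raster scans can make every pixel wrong in the limit (Theorem 4.1). Random scans give convergence for every pattern, at the rate at which the Gibbs distribution concentrates (Theorem 4.2).

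Section 2 defines the algorithm. Section 3 treats general energies, and Section 4 ferromagnetic ones. Section 5 discusses the scope of the results.

## 2. The Semiparallel Annealing Algorithm

Let $V$ be the set of $n$ sites of a finite bipartite graph, with classes $V_0$ and $V_1$. The main example is a rectangular lattice. Let $\Sigma=\{0,\ldots,g\}^V$, with $g\ge1$, and

$$U(x)=\sum_v U_v(x_v)+\sum_{u\sim v}U_{uv}(x_u,x_v).\tag{1}$$

Throughout, $U$ has a unique minimizer $x^*$, and $U(x^*)=0$. Put

$$\gamma=\min_{x\ne x^*}U(x),\qquad H=\max_x U(x).$$

Let $d^*$ be the least $d$ such that every $x$ can be joined to $x^*$, by changes of one site at a time, through states of energy at most $U(x)+d$. This is the constant of Ref. 2. We fix $c>d^*$ and set

$$\epsilon_k=\exp(-1/T_k)=(k+1)^{-1/c},\qquad \pi_k(x)=\epsilon_k^{U(x)}\Big/\sum_y\epsilon_k^{U(y)}.$$

The proposal in Ref. 1 does not fix the site update, and we use the Gibbs update of Ref. 5. Thus, the kernel $P_v^{(k)}$ resamples $x_v$ from its $\pi_k$-conditional law given the other sites. Step $k$ takes the state $Y_k$ to $Y_{k+1}$ in one of two modes.

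* In a *synchronous step*, with kernel $S_k$, all sites are resampled independently, each given the values of its neighbors in $Y_k$.
* In an *asynchronous step*, or *sweep*, with kernel $A_k$, the $P_v^{(k)}$ are applied in succession, once for each site.

The orders of the sweeps are drawn independently from a fixed distribution, the *scan*. The *raster scan* always proceeds row by row, from left to right. The *random scan* uses a uniformly random order.

A *pattern* is a deterministic sequence of modes. Its number of switches $N(k)$ is the number of $j<k$ for which steps $j$ and $j+1$ have different modes. We say that $\{Y_k\}$ *converges* if $P\{Y_k=x^*\}\to1$.

We recall a known description of synchronous steps; see, for example, Ref. 10. Let $\Pi_i^{(j)}=\prod_{v\in V_i}P_v^{(j)}$, and for $s\le t$ let

$$S_{s,t}=S_s\cdots S_{t-1},\qquad Q^i_{s,t}=\cdots\Pi_i^{(t-3)}\Pi_{1-i}^{(t-2)}\Pi_i^{(t-1)}.$$

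The second product has one factor for each time $s,\ldots,t-1$, with alternating classes. Empty products are the identity. In a synchronous step, the new values on either class depend only on the old values on the other. By induction:

**(D)** Under $S_{s,t}(x,\cdot)$, the restrictions of the state to $V_0$ and $V_1$ are independent, and the restriction to $V_i$ has the same law as under $Q^i_{s,t}(x,\cdot)$.

## 3. Convergence for General Energies

We begin with estimates for sequential updates. Fix $\theta\in(d^*/c,1)$, let $k$ be large, and consider times in $[k/2,k]$. Constants $C$ may change from line to line but do not depend on $k$ or the pattern. Put $\pi=\pi_k$ and $\lambda=\epsilon_k^{d^*}$. Norms and variances refer to $\pi$.

On this interval, $\pi_{j+1}/\pi_j=1+O(1/k)$. The measures

$$\nu_j^-(x)=\epsilon_j^{U(x)},\qquad \nu_j^+(x)=\epsilon_k^H\epsilon_j^{U(x)-H}$$

are multiples of $\pi_j$ and lie between $\pi/C$ and $C\pi$. The first is nonincreasing in $j$, and the second is nondecreasing. For both, $P_v^{(j)}$ is an orthogonal projection.

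A *sequential product* is a kernel $R=R_m\cdots R_1$ with $R_r=P_{v_r}^{(j_r)}$ and $k/2\le j_m\le\cdots\le j_1\le k$. A *sweep in $R$* is a string of $n$ consecutive factors which updates every site. Given a function $h_0$, we write $h_r=R_rh_{r-1}$ and $j_0=j_1$.

The next lemma combines the path argument of Holley and Stroock (Ref. 11) with a telescoping of projections, as in Ref. 12.

**Lemma 3.1.** Let $R$ be a sequential product.

(a) $\|Rh_0\|_1\le C\|h_0\|_1$.

(b) If factors $i+1,\ldots,i+n$ form a sweep, then
$$\lambda\operatorname{Var}h_i\le C\sum_{r=i+1}^{i+n}\|h_r-h_{r-1}\|_2^2.$$

(c) If $R$ contains at least $k^\theta/3$ disjoint sweeps, then $R(x,y)\le C\pi(y)$ for all $x,y$.

**Proof.** Part (a) follows from

$$\nu^+_{j_r}(|h_r|)\le\nu^+_{j_r}(|h_{r-1}|)\le\nu^+_{j_{r-1}}(|h_{r-1}|).\tag{2}$$

For (b), let $y,z$ differ at one site, and let $R_r$ be the factor of the sweep which updates that site. Then $h_r(y)=h_r(z)$, so

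$$|h_i(y)-h_i(z)|\le\big(\pi(y)^{-1/2}+\pi(z)^{-1/2}\big)\|h_i-h_r\|_2.$$

Each $x$ is joined to $x^*$ by a path of at most $|\Sigma|$ states on which $\pi\ge\lambda\pi(x)$. Hence,

$$\lambda\pi(x)[h_i(x)-h_i(x^*)]^2\le C\sum_{r=i+1}^{i+n}\|h_r-h_{r-1}\|_2^2.$$

Summing over $x$ gives (b).

For (c), take $h_0=1_{\{y\}}$ and let $w_r=\min_a\nu^+_{j_r}((h_r-a)^2)$, which is comparable to $\operatorname{Var}h_r$. By the projection property,

$$w_r\le w_{r-1}-C^{-1}\|h_r-h_{r-1}\|_2^2.$$

By (b), each sweep multiplies $w_r$ by at most $1-\lambda/C$. Thus, $\operatorname{Var}h_m$ is smaller than every power of $1/k$. Now

$$R(x,y)\le\pi(h_m)+[\operatorname{Var}h_m/\pi(x)]^{1/2},$$

and (c) follows from (a) and $\min\pi\ge k^{-H/c}/C$. □

**Lemma 3.2.** Let $k/2\le s\le t\le k$, and suppose that steps $s,\ldots,t-1$ have the same mode. If $x=x^*$ or $t-s\ge k^\theta$, then

$$P\{Y_t\ne x^*\mid Y_s=x\}\le Ck^{-\gamma/c}.$$

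**Proof.** Let $B=\Sigma\setminus\{x^*\}$, so that $\pi(B)\le Ck^{-\gamma/c}$. For a sequential product, Lemma 3.1(a) gives $R(x^*,B)\le\|R1_B\|_1/\pi(x^*)\le C\pi(B)$. For a long product, Lemma 3.1(c) gives this bound from every state. In the asynchronous case, condition on the orders. In the synchronous case, use (D) and apply the bounds to $Q^0_{s,t}$ and $Q^1_{s,t}$. □

**Proposition 3.1.** Suppose that $N(k)=O(k^\delta)$, with $0\le\delta<\min\{\gamma/c,\,1-d^*/c\}$. Then, for every scan and initial state,

$$P\{Y_k\ne x^*\}=O(k^{\delta-\gamma/c}).$$

**Proof.** Choose $\theta<1-\delta$. The steps in $[k/2,k)$ form $O(k^\delta)$ runs of constant mode, and one run has length at least $k^\theta$. Apply Lemma 3.2 to that run, and then to each later run started from $x^*$. Adding the probabilities gives the result. □

In particular, both pure algorithms converge. We now show that no positive $\delta$ works for all energies. Number the sites of the $2\times2$ lattice in raster order, so that its edges are $12,13,24,34$. For $M\ge5$ and $x\in\{0,1\}^4$, let

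$$U(x)=x_1+x_2+x_4+M\big[2x_1(1-x_2)+2x_2(1-x_4)+x_3(2-3x_1+3x_4)\big].\tag{3}$$

**Proposition 3.2.** The energy (3) has $x^*=0000$ and $d^*=M-1$. Use the raster or random scan and any $c>M-1$. If $\{Y_k\}$ converges from some initial state, then

$$N(k)=O\big(k^{1-(M-4)/c}\big).$$

**Proof.** Let $\Lambda=\{1010,1110\}$. These states have energies $M+1$ and $M+2$. From any state outside $\Lambda$, setting $x_3,x_1,x_2,x_4$ to zero, in that order, lowers the energy at every change. From $\Lambda$, a change at site 1, 3, or 4 raises the energy by at least $M-1$. The path $1110,1010,0010,0000$ has energies $M+2,M+1,2M,0$. This identifies $x^*$ and $d^*$. It also shows that, in either mode,

$$P\{Y_{j+1}\notin\Lambda\mid Y_j=x\}\le3\epsilon_j^{M-1},\qquad x\in\Lambda.\tag{4}$$

Suppose that $2\le j<k$, step $j$ is synchronous, and step $j+1$ is a sweep. Starting from $Y_{j-1}=0000$, consider the following outcomes.

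* Step $j-1$, in either mode and any order, gives $0001$.
* Step $j$ gives $0100$.
* Step $j+1$ uses the order $1,2,3,4$ and sets $x_1=1$, $x_3=1$, $x_4=0$, with $x_2$ arbitrary.

In each step, one site (4, 2, and 1, respectively) takes the value whose conditional energy is higher by 1. This has probability at least $\epsilon_k/2$. Every other prescribed value has the lower conditional energy, and so has probability at least $1/2$. The order has probability at least $1/24$. Hence, for an absolute constant $\eta>0$,

$$P\{Y_{j+2}\in\Lambda\mid Y_{j-1}=x^*\}\ge\eta\epsilon_k^3.\tag{5}$$

Taking every second such $j$ gives at least $N(k)/4-2$ disjoint triples of steps. By convergence, $P\{Y_{j-1}=x^*\}\ge1/2$ for all but finitely many $j$. Summing the changes in $P\{Y_j\in\Lambda\}$ and using (4) and (5), we get

$$1\ge\frac\eta2\,\epsilon_k^3\,[N(k)/4-O(1)]-3\sum_{j\le k}\epsilon_j^{M-1}.$$

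The last sum is $O(k^{1-(M-1)/c})$, which gives the bound. □

**Theorem 3.1.** Fix a pattern and either the raster or the random scan. The following are equivalent.

(i) $\{Y_k\}$ converges for every rectangular lattice, every energy (1) with a unique minimum, every $c>d^*$, and every initial state.

(ii) The same holds for binary states on the $2\times2$ lattice.

(iii) $N(k)=O(k^\delta)$ for every $\delta>0$.

**Proof.** Proposition 3.1 shows that (iii) implies (i), which contains (ii). Under (ii), Proposition 3.2 with $c=M$ gives $N(k)=O(k^{4/M})$ for every $M\ge5$. □

**Remark 3.1.** Synchronous steps only at the times $2^j$ are harmless, whereas synchronous steps only at the times $j^{100}$ are not. The single energy (3) with $M=5$ defeats every periodic pattern which uses both modes, for every $c>d^*$.

## 4. Convergence for Ferromagnetic Energies

We call (1) *ferromagnetic* if, for all edges and all $0\le a,b<g$,

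$$U_{uv}(a+1,b+1)+U_{uv}(a,b)\le U_{uv}(a+1,b)+U_{uv}(a,b+1).\tag{6}$$

This includes image models with arbitrary data terms $U_v$ and convex penalties on differences of neighboring gray levels. The energy (3) is not of this kind. We first show that the raster scan fails even under (6).

Consider one row of $n\ge3$ binary sites, and let

$$U(x)=\sum_{v=1}^n(J-b_v)x_v-J\sum_{v=1}^{n-1}x_vx_{v+1},\tag{7}$$

where $J=n+3/2$, $b_1=2$, and $b_v=1$ for $v\ge2$. A maximal string of ones contributes $J-\sum b_v\ge1/2$, the sum being over that string. So $x^*=\mathbf0$. Erasing each string from its right end shows that $d^*\le n-1$. Let $\sigma(j)$ be the time of the first sweep at or after step $j$.

**Theorem 4.1.** Suppose that the pattern has at most $m$ sweeps in succession, and that $\sigma(j)-j=O(j^a)$ for some $0\le a<1$. Use the raster scan and the energy (7), with

$$n\ge m+2,\qquad c\ge n,\qquad ac\le n-2.$$

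Then, from every initial state, $\lim_{k\to\infty}P\{Y_k=\mathbf1\}=1$.

The inequalities hold with $c=n$ for all large $n$. For a periodic pattern which uses both modes, we may take $a=0$, and every $c\ge n$ is allowed.

**Proof.** Generate the update of site $v$ at step $j$ from an independent uniform variable $\omega_{j,v}$. The new value is 0 iff $\omega_{j,v}$ is at most the conditional probability of 0. This probability is at most $\epsilon_j^{b_v}$ when one neighbor has value 1, and at most $\epsilon_j^n$ when two do.

Give the update *weight* $n$ if $\omega_{j,v}\le\epsilon_j^n$, weight $b_v$ if $\epsilon_j^n<\omega_{j,v}\le\epsilon_j^{b_v}$, and weight 0 otherwise. The weight of an interval of steps is the sum of the weights of its updates. A step of positive weight is *marked*.

Define a process $Z$ with the same pattern and scan. An updated site takes value 1 iff it sees exactly one neighbor at 1 and the update has weight 0, or it sees two and the update has weight less than $n$. The inequality $Z\le Y$ is preserved by every update, and unmarked steps keep $Z$ at $\mathbf1$.

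Call a state *dense* if all odd sites or all even sites have value 1. Put $\ell=2n+1$. An *episode* starts with a marked step and ends as soon as $\ell$ consecutive unmarked steps have occurred.

**Claim 4.1.** The process $Z$ has the following properties.

(a) If a site $v\ge2$ has value 1, then $2n$ unmarked steps produce a dense state, and an unmarked sweep followed by $n$ unmarked steps produces $\mathbf1$. Unmarked steps preserve denseness.

(b) An episode started at $\mathbf1$ ends at $\mathbf1$ if its weight is at most $n-2$. It ends at a dense state if its weight is $n-1$.

(c) An entirely synchronous episode of weight at most $n-2$ preserves denseness.

We first deduce the theorem from the claim. Let $\epsilon=\epsilon_k$ and $\Delta=\lceil\epsilon^{-(n-1/4)}\rceil=o(k)$. All steps considered below lie in $[k/2,2k]$, and $k^a=O(\epsilon^{-(n-2)})$.

Call an interval *short* if it has at most $n\ell$ steps. A given short interval has weight at least $w$ with probability $O(\epsilon^w)$. The first $n$ marked steps of an episode lie in a short interval, and an episode with fewer marked steps is itself short.

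Call a time $j$ *exposed* if some step $i\ge j$ with $|i-\sigma(j)|\le\ell$ is marked, or if some short interval in $[j,\sigma(j))$ has weight at least $n-1$. This event depends only on steps from $j$ onward. Its probability is $O(\epsilon+k^a\epsilon^{n-1})=O(\epsilon)$.

If $j$ is not exposed, the successive episodes from $j$ up to $\sigma(j)$ end before $\sigma(j)$ and have weight at most $n-2$. By (a) and (c),

$$Z_j\text{ dense and }j\text{ not exposed}\quad\Longrightarrow\quad Z_{\sigma(j)+n+1}=\mathbf1.\tag{8}$$

Before time $k$, each update of site 1 in $Y$ gives 1 with probability at least $\epsilon^{n-1/2}/2$. Site 2 can then follow, in the same sweep or in the second of two synchronous steps. Hence, during any two consecutive steps, site 2 takes value 1 with conditional probability at least $\epsilon^{n-1/2}/4$. Let $\tau$ be the first time from $k-2\Delta$ onward at which it has this value. Since $\Delta\epsilon^{n-1/2}\to\infty$, we have $P\{\tau\le k-\Delta\}\to1$.

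On this event, start $Z_\tau=Y_\tau$. By (a), (8), and the Markov property, $Z$ reaches $\mathbf1$ within $O(k^a)=o(\Delta)$ further steps with probability $1-O(\epsilon)$.

Except with probability $O(\Delta\epsilon^n)=O(\epsilon^{1/4})$, no short interval starting in $[k-2\Delta,k]$ has weight at least $n$, and none of weight $n-1$ is immediately followed by an exposed time. By (b) and (8), each episode started at $\mathbf1$ then returns $Z$ to $\mathbf1$. It does so at its end if its weight is at most $n-2$, and within $O(k^a)$ steps otherwise.

Thus, $Z_k\ne\mathbf1$ requires a mark in the last $n\ell$ steps, or a short interval of weight $n-1$ in the last $O(k^a)$ steps. These events have probability $O(\epsilon)$. Since $Y_k\ge Z_k$, the theorem follows.

**Proof of Claim 4.1.** (a) In an unmarked step of either mode, a string of two or more ones persists and grows at each end where there is room. An unmarked sweep turns a one at $v\ge2$ into ones at $v-1,\ldots,n$. This proves the assertion about $\mathbf1$. It also shows that unmarked sweeps preserve denseness, since a dense state has a one at site 2 or 3.

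An unmarked synchronous step puts ones at all neighbors of the ones. It preserves denseness and, since $n\ge3$, the presence of a one outside site 1. Moreover, $n$ such steps make any nonzero state dense. The first assertion follows by considering whether the first $n$ steps contain a sweep.

(b) Suppose that some site keeps value 1 throughout. Its neighbors take value 1 in the first of the final $\ell$ steps, and the resulting string grows to $\mathbf1$.

Otherwise, consider the first update which gives site $v$ the value 0. Let $t_v$ be its step, and let $r_v$ be the number of neighbors it sees at 1. On each edge, the endpoint which first takes value 0 sees the other at 1; in a tie, both do. Hence $\sum r_v\ge n-1$.

The weight is less than $n$, so no $r_v$ equals 2. Each $v$ with $r_v=1$ contributes at least $b_v$. Therefore the weight is exactly $n-1$, we have $r_1=0$ and $r_2=\cdots=r_n=1$, and all other updates have weight 0.

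Since $r_1=0$, site 2 takes value 0 before site 1. At its first such update it sees site 1 at 1, and hence site 3 at 0. Continuing, each $v<n$ sees $v+1$ at 0 in step $t_v$.

In both modes, $v$ reads the value which $v+1$ had before the step. Thus $t_v>t_{v+1}$. If $t_v>t_{v+1}+1$, then $v+1$ would return to 1 in step $t_v-1$, a contradiction. So $t_{n-1},\ldots,t_1$ are $n-1>m$ consecutive steps, and one of them, say $t_v$, is synchronous.

In that step, $v+1$ sees $v$ at 1 and returns to 1. If $v\ge2$, then in step $t_{v-1}$ site $v$ sees $v+1$ at 1 and returns to 1, and so on. Hence site 2 has value 1 after step $t_1$. The last marked step is $t_2=t_1-1$, so $2n$ unmarked steps remain and (a) applies.

(c) In synchronous steps, the values at the pairs $(j,v)$ with a given parity of $j+v$ are unaffected by the other values. For one parity, a process started at a dense state therefore agrees with the process started at $\mathbf1$ and driven by the same weights. Now use (b). This completes the proofs of the claim and the theorem. □

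We next show that a random order removes the obstruction.

**Theorem 4.2.** Let $U$ be a ferromagnetic energy (1) with a unique minimum on a bipartite graph, and let $c>d^*$. Suppose that the scan updates all of $V_1$ before $V_0$ with probability $p>0$, as the random scan does. Then there is a constant $C$ such that, for every pattern, initial state, and $k$,

$$P\{Y_k\ne x^*\}\le Ck^{-\gamma/c}.$$

We use the notation of Section 3 and order $\Sigma$ coordinatewise. By (6), the conditional law at a site has a monotone likelihood ratio in the values of its neighbors. Each update can thus be written as a nondecreasing function of the state and an independent uniform variable. It follows that all our kernels map increasing functions to increasing functions.

Moreover, bounded nondecreasing functions of independent real random variables have nonnegative covariance (Harris's inequality; see Ref. 13). Hence, for a sequential product $R$ and increasing sets $B,B'$,

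$$R(x,B\cap B')\ge R(x,B)R(x,B').\tag{9}$$

**Lemma 4.1.** Let $k/2\le s\le t\le k$, and let $\Gamma=\prod_v\frac12(I+P_v^{(t)})$, in any fixed order. For every increasing $h\ge0$,

$$S_{s,t}h\le C\,\Gamma Q^0_{s,t}h.$$

**Proof.** If $s=t$, use $\Gamma\ge2^{-n}I$. Let $s<t$, fix $y$, and put

$$B_i=\{z:z\ge y\text{ on }V_i\},\qquad e_i(z)=Q^0_{s,t}(z,B_i).$$

The products $Q^1_{s+1,t}$ and $Q^1_{s,t-1}$ differ by a shift of one in the time of each factor. Their entries therefore have ratio at most $(1+C/k)^k$, which is bounded. Also, $Q^0_{s,t}=Q^1_{s,t-1}\Pi_0^{(t-1)}$, and the last factor leaves $V_1$ unchanged. By (D),

$$S_{s,t}(x,B_0\cap B_1)\le C\sum_wS_s(x,w)\,e_0(x)\,e_1(w).\tag{10}$$

With probability $2^{-n}$, the kernel $\Gamma$ updates exactly the sites with $w_v>x_v$. As long as each of them receives a value at least $w_v$, the state remains at least $x$. By monotonicity,

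$$\Gamma(x,\{z\ge x\vee w\})\ge2^{-n}S_t(x,w)\ge S_s(x,w)/C.$$

For $z\ge x\vee w$, monotonicity and (9) give $e_0(x)e_1(w)\le Q^0_{s,t}(z,B_0\cap B_1)$. So each term of (10) is at most $C\,\Gamma Q^0_{s,t}(x,B_0\cap B_1)$. Since $B_0\cap B_1=\{z\ge y\}$,

$$S_{s,t}(x,y)h(y)\le C\,\Gamma Q^0_{s,t}(x,\{z\ge y\})\,h(y)\le C\,\Gamma Q^0_{s,t}h(x).$$

Sum over $y$. □

**Lemma 4.2.** Let $R=R_m\cdots R_1$ be a sequential product, let $h_0=1_B$, and put $D=\pi(h_m(1-h_m))$. Then $\|h_r-1_B\|_1\le CD$ for all $r$. If $x^*\notin B$ and $R$ contains $q$ disjoint sweeps, then

$$D\ge C^{-1}\min\{1,q\lambda\}\,\pi(B).$$

**Proof.** Put $W_r=\nu^-_{j_r}(h_r(1-h_r))$. The projection property and the monotonicity of $\nu^-$ give $W_r\ge W_{r-1}+C^{-1}\|h_r-h_{r-1}\|_2^2$. Hence,

$$\pi(h_r(1-h_r))\le CD,\qquad \sum_r\|h_r-h_{r-1}\|_2^2\le CD.\tag{11}$$

Fix $x$, and let $z_r=|h_r(x)-1_B(x)|$. If $z_r\le3/4$, the first bound gives $\pi(x)z_r\le CD$. Otherwise, let $i$ be the first index with $z_i>3/4$. Either $z_{i-1}\in[1/4,3/4]$ or $z_i-z_{i-1}>1/2$, and in both cases (11) gives $\pi(x)\le CD$. Summing over $x$ proves the first assertion.

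For the second, note that $\operatorname{Var}1_B\ge\pi(B)/|\Sigma|$ and $\|h_r-1_B\|_2^2\le CD$. So either $D\ge\pi(B)/C$, or every $h_r$ has variance at least $\pi(B)/(4|\Sigma|)$. In the latter case, apply Lemma 3.1(b) to each sweep and use (11). □

**Proof of Theorem 4.2.** We may assume that $k$ is large. Divide the steps in $[k/2,k)$ into *blocks*, followed by a possibly empty run of synchronous steps. A block consists of synchronous steps $s,\ldots,t-1$, possibly none, and a sweep at step $t$. Its length is $L=t-s+1$.

Fix a block and a nonempty increasing set $B$ with $x^*\notin B$. Put

$$\alpha=\pi_s(B),\qquad F=S_{s,t}A_t1_B,\qquad f=Q^0_{s,t}\Pi_1^{(t)}\Pi_0^{(t)}1_B,$$

and let $D=\pi(f(1-f))$ and $G(\tau)=\pi_s\{F>\tau\}$. The product defining $f$ contains at least $L/2$ disjoint sweeps, so

$$D\ge C^{-1}\min\{1,L\lambda\}\,\alpha.\tag{12}$$

**Claim 4.2.** There are positive constants $C_1,C_2$ such that

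$$\int_0^1(G-\alpha)_+\,d\tau\le C_1D,\qquad \int_0^1(\alpha-G)_+\,d\tau\ge D/C_2-C\alpha L/k.$$

Granting the claim, we bound the law of the chain by a concave function of the Gibbs measure, following Lovász and Simonovits (Ref. 14). The geometric weights below resemble those used by Hendrickx and Tsitsiklis (Ref. 15) for consensus systems.

Let $\kappa=C_2(C_1+1)$. List the numbers $\pi_j(B')$, for nonempty increasing $B'$ not containing $x^*$, as $\alpha_1(j)\ge\alpha_2(j)\ge\cdots$. Define

$$\phi_j(z)=z+\sum_i\kappa^i\min\{z,\alpha_i(j)\},\qquad \rho_j=\max_{B'}\frac{P\{Y_j\in B'\}}{\phi_j(\pi_j(B'))},$$

where the maximum is over all nonempty increasing sets. The function $\phi_j$ is concave, and $z\le\phi_j(z)\le Cz$. Sets containing $x^*$ have ratio at most $|\Sigma|$.

At $\alpha$, the right derivative of $\phi_s$ has the form $\zeta=1+\kappa+\cdots+\kappa^q$. The left derivative is at least $\zeta+\kappa^{q+1}\ge\kappa\zeta$. Therefore,

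$$\phi_s(z)\le\phi_s(\alpha)+\zeta(z-\alpha)_+-\kappa\zeta(\alpha-z)_+.$$

Since $F$ is increasing, Claim 4.2 gives

$$\begin{aligned}P\{Y_{t+1}\in B\}&=\int_0^1P\{F(Y_s)>\tau\}\,d\tau\le\rho_s\int_0^1\phi_s(G(\tau))\,d\tau\\&\le\rho_s\,[\phi_s(\alpha)-D+C\alpha L/k].\end{aligned}$$

Since $\pi_s\le e^{CL/k}\pi_{t+1}$, we have $\phi_s(\alpha)\le e^{CL/k}\phi_{t+1}(\pi_{t+1}(B))$. With (12), this yields

$$\rho_{t+1}\le\max\Big\{|\Sigma|,\ \rho_s\exp\big(-C^{-1}\min\{1,L\lambda\}+CL/k\big)\Big\}.\tag{13}$$

The terms $L/k$ sum to at most 1 over all blocks.

If the final synchronous run has length at least $k^\theta$, the theorem follows from Lemma 3.2. Otherwise, we show that $\rho\le C$ at the end of the last block.

Suppose that some block has $t-s\ge k^\theta$. For that block, Lemmas 4.1 and 3.1 give $F\le C\pi(A_t1_B)\le C\pi(B)$. So $\rho_{t+1}\le C$, and (13) keeps $\rho$ bounded afterward. If there is no such block, the terms $\min\{1,L\lambda\}$ sum to at least $k^{1-\theta}/C$. Initially $\rho\le Ck^{H/c}$, so (13) again gives $\rho\le C$.

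Apply this bound to the increasing set $\{x:x\not\le x^*\}$. At the end of the last block, this set has probability at most $Ck^{-\gamma/c}$. Reversing the order of the gray levels preserves (6) and gives the same bound for $\{x:x\not\ge x^*\}$. Lemma 3.2, started from $x^*$, accounts for the final run.

**Proof of Claim 4.2.** Call a kernel $K$ *close* if $\|K1_B-1_B\|_1\le CD$. Apply Lemma 4.2 to the product defining $f$, with $h_0=1_B$. Every string $K=R_r\cdots R_{i+1}$ of its factors is close, because

$$K1_B-1_B=K(1_B-h_i)+(h_r-1_B)$$

and Lemma 3.1(a) applies. In particular, $Q^0_{s,t}$ and all the $P_v^{(t)}$ are close. These kernels are bounded on $L^1(\pi)$. By telescoping, products of a bounded number of them are close, and so are averages of such products. Hence $\Gamma Q^0_{s,t}A_t$ is close. By Lemma 4.1,

$$\int_0^1(G-\alpha)_+\,d\tau\le\pi_s(1_{B^c}F)\le C\pi\big(1_{B^c}\,\Gamma Q^0_{s,t}A_t1_B\big)\le C_1D.$$

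Next, $A_t\ge p\,\Pi_1^{(t)}\Pi_0^{(t)}$ entrywise, and the kernel on the right reads only the values on $V_0$. Applying this to $1_{B^c}$ and using (D), we get $1-F\ge p(1-f)$. Thus, $F>1-p(1-\tau)$ implies $f>\tau$. A change of variable gives

$$\int_0^1(\alpha-G)_+\,d\tau\ge p\int_0^1\tau\,[\alpha-\pi_s\{f>\tau\}]\,d\tau=\frac p2\,[\alpha-\pi_s(f^2)].$$

By (2), $\pi_s(f)\le(\epsilon_s/\epsilon_t)^H\alpha\le(1+CL/k)\alpha$. Therefore,

$$\alpha-\pi_s(f^2)\ge\pi_s(f(1-f))-C\alpha L/k\ge D/C-C\alpha L/k.$$

This establishes the claim, and with it the theorem. □

## 5. Conclusions

For general nearest-neighbor energies, the semiparallel extension proposed in Ref. 1 is governed by the number of switches between modes. Each switch can give a small chance of entering a deep local minimum, and any polynomial number of switches defeats some four-site problem. For ferromagnetic energies, the extension holds for every pattern once the scan order is random, however sparse the sweeps. The raster example shows that thermal randomness alone is not enough.

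We have assumed a bipartite graph, a unique minimum, Gibbs updates, and $c>d^*$. The critical case $c=d^*$ and nonlogarithmic schedules are not treated. The constants depend on the size of the state space, so the results concern the asymptotics of a fixed problem.
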